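# Complexity of Nonnegative Matrix Factorization with Matrix–Vector Products: Deterministic Optimality and Randomized Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many matrix–vector products with a nonnegative data matrix are needed to find an $\varepsilon$-stationary point of nonnegative matrix factorization (NMF) that is no worse than a given initial point. Block coordinate methods use $O(\varepsilon^{-2})$ products. We prove that this is optimal among all deterministic algorithms at every fixed rank $r\ge4$, even if many products may be requested in parallel. We then prove that it is not optimal among randomized algorithms, at any rank: $\widetilde O(\varepsilon^{-4/3})$ products suffice in polynomial time, and $\widetilde O(\varepsilon^{-1})$ suffice if computation is unrestricted. The randomized algorithms use nonnegativity to learn the data matrix coarsely in spectral norm, and then take long proximally regularized steps on the learned matrix.

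## 1. Introduction

Given a nonnegative matrix $X\in\mathbb R_+^{m\times n}$ and a rank $r$, NMF is the problem

$$
\min_{\theta=(W,H)\in\Theta} f(\theta):=\tfrac12\|X-WH^\top\|_F^2-\tfrac12\|X\|_F^2,\qquad \Theta:=\mathbb R_+^{m\times r}\times\mathbb R_+^{n\times r}. \tag{1}
$$

It is NP-hard in general (Vavasis, 2009), so algorithms aim to decrease $f$ until the residual in the first-order optimality conditions is at most $\varepsilon$ (Lin, 2007).

The usual algorithms alternate between the two factors. For instance, a proximally regularized update of $W$ is

$$
W\leftarrow\operatorname*{arg\,min}_{W'\ge0}\ f(W',H)+\tfrac\tau2\|W'-W\|_F^2 .
$$

This update uses the data only through $XH$, and the update of $H$ uses it only through $X^\top W$. Multiplicative updates (Lee & Seung, 2001), exact alternating least squares, and evaluations of $f$, its gradient or a Hessian–vector product also need only $O(r)$ products with $X$ and $X^\top$ per step. The number of products is therefore a common measure of cost for these methods.

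The convergence of proximal block methods is classical (Grippo & Sciandrone, 2000; Attouch et al., 2010). The descent estimates of Bolte et al. (2014) give $O(\varepsilon^{-2})$ iterations for linearized updates with bounded factors. Kwon & Lyu (2023) give $\widetilde O(\varepsilon^{-2})$, in our convention for $\varepsilon$, for proximal block minimization.

General theory does not decide whether this exponent is right for NMF. It is optimal for arbitrary functions with Lipschitz gradient, with or without randomization (Carmon et al., 2020). Without constraints, a Lipschitz Hessian lowers it to $7/4$ (Carmon et al., 2018), and randomization gives no further gain (Zhang et al., 2026). For general constrained problems, the $\varepsilon^{-2}$ barrier persists under higher-order smoothness (arXiv:2612.32206). These lower bounds concern broad classes of objectives, whereas (1) is a specific quartic whose only unknown is a nonnegative matrix.

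**Contribution.** We determine whether the exponent $2$ is optimal for NMF.

- For deterministic algorithms it is. At every fixed rank $r\ge4$, they need $\Omega(\varepsilon^{-2})$ rounds of products, whatever the number of products per round.
- For randomized algorithms it is not. A polynomial-time algorithm uses $\widetilde O((r/\varepsilon)^{4/3})$ products.
- With unrestricted computation, $\widetilde O(r/\varepsilon)$ products give a point that is both $\varepsilon$-stationary and nearly globally optimal.

To our knowledge, these are the first tight bound for NMF in this model and the first bounds with exponent below $2$ that depend only on the spectral norm and polylogarithmically on the dimension. The $\widetilde O(\varepsilon^{-7/4})$ bound of Xie & Wright (2021) for bound constraints uses a different, scaled residual. Sketching methods for NMF (Tepper & Sapiro, 2016; Erichson et al., 2018) compress $X$ to low rank, so their accuracy depends on the decay of its singular values. We assume no such decay. Matrix–vector lower bounds for principal component analysis appear in Simchowitz et al. (2018), and a benefit of randomization for finding stationary points in dimension one appears in Chewi et al. (2023).

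Our bounds count products, and we claim no gain in running time when $X$ is stored explicitly.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. Pairs $\theta=(W,H)$ carry the Frobenius norm, and $w_a,h_a$ are the columns of $W,H$. For a closed convex set $\mathcal C$ with normal cone $\mathcal N_{\mathcal C}$, the *residual* of a function $g$ at $\theta\in\mathcal C$ is

$$
s_{\mathcal C}(g;\theta):=\operatorname{dist}\big(0,\ \nabla g(\theta)+\mathcal N_{\mathcal C}(\theta)\big).
$$

For $\mathcal C=\Theta$ this is the norm of the projected gradient. Let

$$
\Omega:=\{\theta\in\Theta:\ \|w_a\|\le2,\ \|h_a\|\le 2\text{ for all }a\}.
$$

This set contains a global minimizer of (1). Indeed, the terms $w_ah_a^\top$ are bounded on sublevel sets, so a minimizer exists. At a minimizer,

$$
\|w_a\|^2\|h_a\|^2\le\langle WH^\top,w_ah_a^\top\rangle=\langle X,w_ah_a^\top\rangle,
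$$

so if $\|X\|\le1$ its columns can be rescaled to lie in $\Omega$. In that case the minimum value satisfies $f_*\ge-r/2$, since $\langle X,WH^\top\rangle\le\sqrt r\,\|WH^\top\|_F$.

Given an initial point $\theta_0$, we call $\theta$ an *$\varepsilon$-solution* if

$$
\theta\in\Omega,\qquad f(\theta)\le f(\theta_0),\qquad s_\Theta(f;\theta)\le\varepsilon. \tag{2}
$$

The first two conditions exclude trivial answers. The point $\theta=0$ is always stationary. Also, minimizing exactly in $W$ and passing to $(tW,H/t)$ with $t\to0$ makes the residual arbitrarily small.

An algorithm receives $m,n,r,\varepsilon$ and $\theta_0$. It may adaptively request exact *products* $Xy$ or $X^\top y$ with arbitrary real vectors $y$. A *round of width $k$* is a batch of at most $k$ simultaneous requests. The *worst-case deterministic complexity* $N_\varepsilon(r)$ is the least number of products with which a deterministic algorithm returns an $\varepsilon$-solution, in all dimensions, for every input satisfying the two assumptions below. Running time is measured in real arithmetic.

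## 3. Statement of the results

**Assumption 3.1.** The matrix $X$ is entrywise nonnegative and $\|X\|\le1$.

**Assumption 3.2.** The initial point satisfies $\theta_0\in\Omega$ and $f(\theta_0)\le0$.

Both are normalizations. In particular, any point of $\Omega$ satisfies the second after it is scaled down. Throughout, $0<\varepsilon<1$ and $d:=m+n$.

**Theorem 3.3.** *Under Assumptions 3.1–3.2, the following hold.*

**(i)** *(Upper bound) $N_\varepsilon(r)=O(r^2\varepsilon^{-2})$.*

**(ii)** *(Lower bound) For each $r\ge4$ there are $c,C>0$ with the following property. Let $\varepsilon<c$ and $k\ge1$. Every deterministic algorithm that uses at most $c\varepsilon^{-2}$ rounds of width $k$ fails to return an $\varepsilon$-solution on some input with $d\le Ck\varepsilon^{-6}$. This remains true if the descent condition in (2) is relaxed to $f(\theta)\le f(\theta_0)+c$.*

*Hence $N_\varepsilon(r)$ has exact order $\varepsilon^{-2}$ for every fixed $r\ge4$.*

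**Theorem 3.4.** *Suppose Assumptions 3.1–3.2 hold, and let $\ell:=\log(2dr/\varepsilon)$. There are randomized algorithms for which the following hold with probability at least $0.99$.*

**(i)** *(Polynomial time) An $\varepsilon$-solution is found with $O((r/\varepsilon)^{4/3}\ell^3)$ products, in time polynomial in $d,r,1/\varepsilon$.*

**(ii)** *(Unrestricted computation) An $\varepsilon$-solution with $f(\theta)\le f_*+9\sqrt{r\varepsilon}$ is found with $O((r/\varepsilon)\ell^3)$ products.*

For $k=1$ the hard instances have dimension polynomial in $1/\varepsilon$. The two theorems therefore give a nearly quadratic gap between deterministic and randomized complexity.

## 4. Proximal descent on a learned matrix

### 4.1. Algorithm (proximal descent)

Suppose we know a matrix $Z$ with $\|X-Z\|\le\delta\le1$. Write $f=f_Z+e$, where

$$
f_Z(\theta):=\tfrac12\|WH^\top\|_F^2-\langle Z,WH^\top\rangle,\qquad e(\theta):=-\langle X-Z,WH^\top\rangle .
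$$

The function $f_Z$ is known, and $\nabla e(\theta)=-((X-Z)H,(X-Z)^\top W)$ is $\delta$-Lipschitz. We linearize only $e$, so a proximal coefficient of order $\delta$ suffices. Gradient-corrected surrogates of this kind are used by Shamir et al. (2014) and Woodworth et al. (2023).

> **Algorithm 1** (input: $Z,\delta,\varepsilon$ and $\theta_0\in\Omega$). For $t=0,1,\dots$:
>
> 1. Compute $\nabla e(\theta_t)$ with $2r$ products, and set
> $$g_t(\theta):=f_Z(\theta)+\langle\nabla e(\theta_t),\theta-\theta_t\rangle+\delta\|\theta-\theta_t\|_F^2 .$$
> 2. Find $\theta_{t+1}\in\Omega$ with $g_t(\theta_{t+1})\le g_t(\theta_t)$ and $s_\Omega(g_t;\theta_{t+1})\le\varepsilon/6$.
> 3. If $\|\theta_{t+1}-\theta_t\|_F\le\varepsilon/(18\delta)$, output $\theta_{t+1}$.

Step 2 uses no products.

### 4.2. Algorithm (learning the matrix)

We obtain $Z$ by matrix multiplicative weights (Arora & Kale, 2007) with a Gaussian sketch. Jambulapati et al. (2023) use this combination to recover Laplacians and other structured matrices from products. The version below has the dependence on $\delta$ that we need.

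Let $\operatorname{dil}(Y):=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, whose largest eigenvalue is $\|Y\|$. Set $t_*:=\lceil400\log d\rceil$. Let $\psi$ be a Taylor polynomial of $e^{x/2}$, of degree $O(\log d)$, such that

$$
|\psi(x)^2e^{-x}-1|\le 1/100\qquad\text{for }|x|\le t_*/20 .
$$

> **Algorithm 2** (input: $\delta\in(0,1)$). Set $Z\leftarrow0$. For $\sigma=2^{-1},2^{-2},\dots,2^{-\lceil\log_2(1/\delta)\rceil}$:
>
> 1. Set $M_1:=0$ and $J:=\lceil C_0\sigma^{-2}\log(2d/\delta)\rceil$, where $C_0$ is a large absolute constant.
> 2. For $t=1,\dots,t_*$, draw fresh standard Gaussian vectors $\zeta_1,\dots,\zeta_J\in\mathbb R^d$ and form $\widehat\Sigma:=J^{-1}\sum_j\psi(M_t)\zeta_j\zeta_j^\top\psi(M_t)$. Find an entrywise nonnegative $Z_t$ with
> $$\|Z_t\|\le2,\qquad\|Z_t-Z\|\le3\sigma,\qquad\langle\widehat\Sigma,\operatorname{dil}(Z_t-X)\rangle\le\tfrac{\sigma}{16}\operatorname{tr}\widehat\Sigma. \tag{3}$$
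> Set $M_{t+1}:=M_t+\operatorname{dil}(Z_t-X)/(100\sigma)$.
> 3. Set $Z\leftarrow t_*^{-1}\sum_tZ_t$.
>
> Output $Z$.

The matrix $M_t$ is kept implicitly, and applying it to a vector costs two products. The number $\langle\widehat\Sigma,\operatorname{dil}(X)\rangle$ costs $J$ products. Once it is known, (3) is an explicit convex feasibility problem.

## 5. Theoretical guarantees of the algorithms

The next two results are proved in Appendix A.

**Theorem 5.1** (Learning a nonnegative matrix). *Under Assumption 3.1, with probability at least $0.99$, Algorithm 2 returns $Z$ with $\|X-Z\|\le\delta$, using $O(\delta^{-2}\log^3(2d/\delta))$ products and time polynomial in $d,1/\delta$.*

**Proposition 5.2** (Iteration count). *Suppose Assumption 3.1 holds and $\|X-Z\|\le\delta\le1$. From any $\theta_0\in\Omega$, Algorithm 1 returns an $\varepsilon$-solution within*

$$
1+648\,\delta\,(f(\theta_0)-f_*)/\varepsilon^{2}
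$$

*iterations. Each iteration can be carried out in time polynomial in $d,r,1/\varepsilon$.*

**Proof of Theorems 3.3(i) and 3.4.** By Assumption 3.2, $f(\theta_0)-f_*\le r/2$. So Algorithm 1 uses $O(r+r^2\delta/\varepsilon^2)$ products. Taking $Z=0$ and $\delta=1$ gives Theorem 3.3(i). Taking $\delta=(\varepsilon/r)^{2/3}$ and $Z$ from Algorithm 2 gives Theorem 3.4(i).

For Theorem 3.4(ii), run Algorithm 2 with $\delta=(\varepsilon/r)^{1/2}$. Search a finite net to find $\theta^Z\in\Omega$ with $f_Z(\theta^Z)\le\min_\Omega f_Z+\delta$. This uses no products. Since $|e|\le4r\delta$ on $\Omega$, we have $f(\theta^Z)\le f_*+9r\delta$. Start Algorithm 1 from the better of $\theta_0$ and $\theta^Z$. It then uses $O(r+r^2\delta^2/\varepsilon^2)=O(r/\varepsilon)$ products, and its output is no worse than either point. ∎

## 6. Hard instances for deterministic algorithms

Standard lower bounds hide a chain of coordinates by a rotation (Nemirovski & Yudin, 1983; Carmon et al., 2020). Rotations destroy nonnegativity, so we hide a chain in a partition of the indices instead. We also use a matrix of rank three and nonnegative rank four (Cohen & Rothblum, 1993). It leaves each remaining row of $W$ free to move along a segment. Stationarity will push these rows to one end of the segment, one part of the partition after another.

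### 6.1. Construction

Fix $r\ge4$ and define

$$
S:=\begin{pmatrix}1&0&1&0\\0&1&0&1\\1&0&0&1\\0&1&1&0\end{pmatrix}\oplus I_{r-4},\qquad D:=\operatorname{diag}\big(\tfrac16,\tfrac16,\tfrac1{12},\tfrac1{12},1,\dots,1\big).
$$

In $\mathbb R^r$, let $\mathbf e_1$ be the first basis vector, and let

$$
b:=(1,1,1,1,0,\dots,0)^\top,\qquad u(a):=(a,a,1-a,1-a,0,\dots,0)^\top .
$$

Then $S^\top u(a)=b$ for every $a\in[0,1]$.

Take integers $T\ge3$ and $k\ge r$, and a small $\eta>0$ with $1/\eta$ an integer. Put $n:=kT^3/\eta^2$ and $\rho:=\eta/T$. A *partition* is a family $\pi_0,\dots,\pi_T\in[0,1]^n$ with the following properties.

- $\sum_t\pi_t=\mathbf 1$, and $\langle\pi_t,\mathbf 1\rangle=\rho n$ for $t\ge1$.
- $\pi_1$ is the indicator of the first $\rho n$ indices.
- At most $kT^2$ indices $i$ are *split*, meaning that $0<\pi_t(i)<1$ for some $t$.

For scalars or vectors $(y_i)_{i\le n}$, let $\mathbb E\,y_i$ be the uniform average, and let $\bar y_t=\mathbb E_t\,y_i$ be the average with weights proportional to $\pi_t$.

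Let $R=(R_{st})_{0\le s,t\le T}$ be the following symmetric stochastic matrix. Its only nonzero off-diagonal entries are $R_{t,t+1}=R_{t+1,t}=1/3$ for $1\le t<T$. Thus $R_{00}=1$ and $R_{tt}\ge1/3$. Define $K\in\mathbb R^{n\times n}$ by

$$
Ky:=\sum_{s,t}R_{st}\,\bar y_t\,\pi_s .
$$

It is symmetric and nonnegative, and $K\mathbf 1=\mathbf 1$, so $\|K\|=1$. The unnormalized instance, of order $r+n$, is

$$
X^\circ:=\begin{pmatrix}DS&2\eta\,\mathbf e_1\pi_1^\top/\sqrt n\\ \mathbf 1b^\top/\sqrt n&\eta K\end{pmatrix}. \tag{4}
$$

It is nonnegative, and $\|X^\circ\|\le3+3\eta\le4$. Let $f^\circ$ be its objective. We write the factors as

$$
W=\begin{pmatrix}U\\P/\sqrt n\end{pmatrix},\qquad H=\begin{pmatrix}V\\ \eta Q/\sqrt n\end{pmatrix},
$$

where $U,V$ are $r\times r$, and the rows of $P,Q$ are $p_i,q_i\in\mathbb R^r_+$.

The initial point $\theta^\circ$ has $U=D$, $V=S^\top$, and, for all $i$, $p_i=u(0)$ and $q_i=q^\circ:=\frac{144}{289}u(0)$. It does not depend on the partition. Its columns have norm at most $4$, and $f^\circ(\theta^\circ)<0$ by (8) below.

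### 6.2. The lower bound

The next two results are proved in Appendices B and C.

**Proposition 6.1** (The end of the chain is hidden). *For every deterministic algorithm using at most $T-2$ rounds of width $k$, there is a partition for which its output on $(X^\circ,\theta^\circ)$ satisfies $\bar p_T=\bar p_0$.*

**Proposition 6.2** (Stationary points reveal the end of the chain). *There is $\eta=\eta(r)>0$ such that the following holds for all $T,k$ and all partitions. Suppose $\theta\in\Theta$ has columns of norm at most $4$, and*

$$
f^\circ(\theta)\le f^\circ(\theta^\circ)+\eta^3,\qquad s_\Theta(f^\circ;\theta)\le\eta^5/\sqrt T .
$$

*Then $\bar p_T\ne\bar p_0$.*

**Proof of Theorem 3.3(ii).** We may assume $k\ge r$. Fix $\eta$ from Proposition 6.2 and set $T:=\lfloor\eta^{10}/(64\varepsilon^2)\rfloor$. The input $X=X^\circ/4$, $\theta_0=\theta^\circ/2$ satisfies Assumptions 3.1–3.2, and

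$$
f^\circ(2\theta)=16f(\theta),\qquad s_\Theta(f^\circ;2\theta)=8\,s_\Theta(f;\theta).
$$

Suppose $\theta\in\Omega$ has residual at most $\varepsilon$ and $f(\theta)\le f(\theta_0)+\eta^3/16$. Then $2\theta$ satisfies the hypotheses of Proposition 6.2. By Proposition 6.1, no deterministic algorithm with $T-2$ rounds returns such a point for every partition. Finally, $d=2(r+n)=O_r(k\varepsilon^{-6})$. ∎

## 7. Conclusion

The $\varepsilon^{-2}$ product count of block coordinate methods for NMF is optimal among deterministic algorithms at every fixed rank $r\ge4$. Randomization improves it by a polynomial factor at every rank. We have not determined the optimal randomized exponent, since we prove only that it is at most $1$. Our deterministic lower bound also leaves ranks $2$ and $3$ open.

## A. Analysis of the algorithms

### A.1. Proof of Theorem 5.1

We show that a stage starting with $\|X-Z\|\le2\sigma$ ends with $\|X-Z\|\le\sigma$. The first stage satisfies this hypothesis because $\|X\|\le1$.

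The constraints (3) hold for every $X+Y$ with $Y\ge0$ and $\|Y\|_F\le\sigma/16$. So the feasible set contains a cube of side $\sigma/(16d)$, and it lies in the Frobenius ball of radius $2\sqrt d$. The ellipsoid method therefore finds $Z_t$ in polynomial time. Put $G_t:=\operatorname{dil}(Z_t-X)$. Then $\|G_t\|\le5\sigma$ and $\|M_t\|\le t_*/20$.

Let $\Sigma:=\psi(M_t)^2$. Conditionally on the past, $\widehat\Sigma$ is the empirical second-moment matrix of $J$ samples from $N(0,\Sigma)$. By Lemma D.4 and a union bound, with probability at least $0.99$,

$$
|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\tfrac{\sigma}{12}\sqrt{\Sigma_{ii}\Sigma_{jj}} \tag{5}
$$

for all $i,j$, in all iterations of all stages. Assume this event.

Let $x_i:=\sqrt{\Sigma_{ii}}$. Since $X$ and $Z_t$ are nonnegative, $|G_t|\le\operatorname{dil}(Z_t+X)$ entrywise. Hence

$$
|\langle\widehat\Sigma-\Sigma,G_t\rangle|\le\tfrac\sigma{12}\,x^\top\operatorname{dil}(Z_t+X)\,x\le\tfrac\sigma4\operatorname{tr}\Sigma .
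$$

This follows deterministically from (5), so the dependence of $Z_t$ on the sketch causes no difficulty. By (3) and $\operatorname{tr}\widehat\Sigma\le2\operatorname{tr}\Sigma$, we get $\langle\Sigma,G_t\rangle\le\frac{3\sigma}8\operatorname{tr}\Sigma$.

Let $Y_t:=e^{M_t}/\operatorname{tr}e^{M_t}$. By the choice of $\psi$, the trace norm of $Y_t-\Sigma/\operatorname{tr}\Sigma$ is at most $1/40$. Thus

$$
\langle Y_t,G_t\rangle\le\tfrac{3\sigma}8+\tfrac{5\sigma}{40}=\tfrac\sigma2 .
$$

We now use the Golden–Thompson inequality $\operatorname{tr}e^{M+G}\le\operatorname{tr}(e^Me^G)$ for symmetric matrices, and $e^G\preceq I+G+G^2$ for $\|G\|\le1$. They give

$$
\operatorname{tr}e^{M_{t+1}}\le\Big(1+\tfrac1{200}+\tfrac1{400}\Big)\operatorname{tr}e^{M_t}.
$$

Therefore the average $\bar Z$ of the $Z_t$ satisfies

$$
\frac{t_*}{100\sigma}\|\bar Z-X\|=\lambda_{\max}(M_{t_*+1})\le\log d+\frac{3t_*}{400}\le\frac{t_*}{100},
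$$

as required. A stage uses $O(t_*J\deg\psi)=O(\sigma^{-2}\log^3(2d/\delta))$ products. Summing this geometric series over $\sigma\ge\delta/2$ completes the proof. ∎

### A.2. Proof of Proposition 5.2

We use the standard descent argument for proximally regularized updates (Attouch et al., 2010; Kwon & Lyu, 2023). Put $\Delta_t:=\theta_{t+1}-\theta_t$. Since $\nabla e$ is $\delta$-Lipschitz,

$$
f(\theta_{t+1})-f(\theta_t)\le g_t(\theta_{t+1})-g_t(\theta_t)-\tfrac\delta2\|\Delta_t\|_F^2\le-\tfrac\delta2\|\Delta_t\|_F^2. \tag{6}
$$

So $f$ never increases, and every iteration but the last decreases it by at least $\varepsilon^2/(648\delta)$. This gives the iteration count.

Next,

$$
\nabla f(\theta_{t+1})-\nabla g_t(\theta_{t+1})=\nabla e(\theta_{t+1})-\nabla e(\theta_t)-2\delta\Delta_t
$$

has norm at most $3\delta\|\Delta_t\|_F$. At termination, $s_\Omega(f;\theta_{t+1})\le\varepsilon/6+\varepsilon/6$. Lemma D.1 then gives $s_\Theta(f;\theta_{t+1})\le\varepsilon$.

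For step 2, note that on $\Omega$ the function $g_t$ varies by $O(r^2)$ and has an $L$-Lipschitz gradient with $L=O(r)$. Run projected gradient descent from $\theta_t$ with step size $1/L$. Projection onto $\Omega$ consists of clipping negative entries and shrinking long columns. A step of length $\lambda$ decreases $g_t$ by at least $L\lambda^2/2$ and ends at a point with residual at most $2L\lambda$. Hence $O(r^3/\varepsilon^2)$ steps suffice. ∎

## B. Proof of Proposition 6.1

All blocks of (4) except $K$ are fixed in advance, and $K$ is symmetric. So it suffices to answer products with $K$. We treat the $r\le k$ columns of the output $P$ as the requests of an additional round $T-1$.

At the start of round $t$, the vectors $\pi_1,\dots,\pi_t$ have been chosen. Let $\mu_t:=\mathbf 1-\sum_{s=1}^t\pi_s$. After seeing the requests of this round, choose $\pi_{t+1}$ to be a vertex of the polytope

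$$
\Big\{\pi:\ 0\le\pi\le\mu_t,\ \ \langle\pi,y\rangle=\tfrac{\rho n}{\langle\mu_t,\mathbf 1\rangle}\langle\mu_t,y\rangle\ \text{ for }y=\mathbf 1\text{ and all requests }y\text{ so far}\Big\}.
$$

This polytope contains $\rho n\,\mu_t/\langle\mu_t,\mathbf 1\rangle$, so it is nonempty. After round $T-1$, set $\pi_0:=\mu_T$.

There are at most $kT$ equations. As in Beck & Fiala (1981), a vertex therefore has at most $kT$ coordinates strictly between their bounds. An index for which this never happens lies entirely in one part. So at most $kT^2$ indices are split, and we have a partition.

Let $y$ be requested in round $t$, and let $\hat y$ be its average with weights $\mu_t$. By construction, its averages with weights $\pi_{t+1}$ and $\mu_{t+1}$ both equal $\hat y$. By induction,

$$
\bar y_{t+1}=\dots=\bar y_T=\bar y_0=\hat y. \tag{7}
$$

Since $R$ is stochastic and joins only neighbours in the chain,

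$$
Ky=\hat y\,\mathbf 1+\sum_{s=1}^{t+1}\sum_{s'=1}^{t}R_{ss'}(\bar y_{s'}-\hat y)\,\pi_s .
$$

The right side is available in round $t$, and we return it. All answers are then consistent with the final matrix. Applying (7) to the columns of $P$ gives $\bar p_T=\bar p_0$. ∎

## C. Proof of Proposition 6.2

Fix $\theta$ as in the proposition. In this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $r$. The symbol $o(1)$ denotes a quantity that tends to zero as $\eta\to0$, **uniformly** in $T$, $k$, the partition, the point $\theta$ and all indices. We write $p[j]$ for the $j$th coordinate of $p\in\mathbb R^r$.

Define

$$
G_p:=\mathbb E\,p_ip_i^\top,\qquad G_q:=\mathbb E\,q_iq_i^\top,\qquad \xi_i:=Vp_i-b,
$$

$$
y_i:=(KP)_i+2\pi_1(i)\,U^\top\mathbf e_1,\qquad z_i:=(KQ)_i,
$$

where $(\cdot)_i$ is the $i$th row, viewed as a column vector. Let $X_L$ consist of the first $r$ columns of $X^\circ$. Expanding the objective gives

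$$
2f^\circ=A+\eta^2B-\|X_L\|_F^2, \tag{8}
$$

where

$$
A:=\|DS-UV^\top\|_F^2+\mathbb E\|\xi_i\|^2,\qquad B:=\mathbb E\big[\|Uq_i\|^2+q_i^\top G_pq_i-2\langle y_i,q_i\rangle\big].
$$

At $\theta^\circ$ we have $A=0$ and $B=B_0:=-288/289$. The hypothesis on the value of $\theta$ therefore reads

$$
A+\eta^2B\le\eta^2B_0+2\eta^3. \tag{9}
$$

**Proposition C.1** (Global structure). *After permuting the components and replacing each $(w_a,h_a)$ by $(\lambda_aw_a,h_a/\lambda_a)$ with $c\le\lambda_a\le C$, we have*

$$
U=D+o(1),\qquad V=S^\top+o(1),\qquad A=o(\eta^2),
$$

$$
\mathbb E\|p_i-u(0)\|^2+\mathbb E\|q_i-q^\circ\|^2=o(1).
$$

*Proof.* The last $n$ columns of $X^\circ$ have spectral norm at most $3\eta$, and their approximation has rank at most $r$. Hence $B\ge-9r$. By (9), $A=O(\eta^2)$ and $B\le B_0+o(1)$.

The $r$ nonnegative rank-one terms of $UV^\top$ are bounded, and their sum is $DS+o(1)$. By compactness and Lemma D.2, after permutation and rescaling one of the following holds:

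$$
\text{(I)}\ \ (U,V)=(D,S^\top)+o(1),\qquad\qquad\text{(II)}\ \ (U,V)=(DS,I)+o(1).
$$

Each term has norm at least $c$, and the original columns have norm at most $4$. So the scaling factors lie in $[c,C]$.

In both cases, the columns of $U$ and $V$ are nonnegative with norms bounded below. Thus

$$
\|Ux\|\ge c\|x\|\quad\text{and}\quad\|Vx\|\ge c\|x\|\qquad\text{for all }x\ge0. \tag{10}
$$

In particular, $\|p_i\|\le C(1+\|\xi_i\|)$. So $\mathbb E\|p_i\|^2=O(1)$ and $\bar p_0=O(1)$. By Jensen's inequality,

$$
\mathbb E\|(KP)_i-\bar p_0\|^2\le\rho\sum_{t=1}^T\|\bar p_t-\bar p_0\|^2\le C(\rho T+A)=o(1).
$$

Let $\bar p:=\mathbb E\,p_i=\mathbb E(KP)_i$. Since $\mathbb E\,\pi_1(i)^2=\rho$, it follows that $\mathbb E\|y_i-\bar p\|^2=o(1)$. Now $B<0$ and (10) give $\mathbb E\|q_i\|^2=O(1)$. Since $G_p\succeq\bar p\bar p^\top$,

$$
B_0+o(1)\ \ge\ B\ \ge\ \mathbb E\big[\|Uq_i\|^2+\langle\bar p,q_i\rangle^2-2\langle\bar p,q_i\rangle\big]-o(1). \tag{11}
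$$

Changing $U$ and $\bar p$ by $o(1)$ changes the right side by $o(1)$.

Suppose (II) holds. Since $\|V\bar p-b\|\le\sqrt A$, we have $\bar p=b+o(1)$. The first two coordinates of $Sq$ sum to $\langle b,q\rangle$, and so do the next two. Hence

$$
\|DSq\|^2\ge\tfrac12\big(\tfrac1{36}+\tfrac1{144}\big)\langle b,q\rangle^2=\tfrac5{288}\langle b,q\rangle^2 .
$$

Then (11) gives $B_0\ge-288/293-o(1)$, which is false for small $\eta$. So (I) holds.

By Lemma D.3 there are $a_i\in[0,1]$ with $\mathbb E\|p_i-u(a_i)\|^2=o(1)$. Put $a:=\mathbb E\,a_i$, so that $\bar p=u(a)+o(1)$. By Cauchy–Schwarz, $\langle u(a),q\rangle^2\le\omega\|Dq\|^2$, where

$$
\omega:=\|D^{-1}u(a)\|^2=72a^2+288(1-a)^2\le288-216a .
$$

Then (11) gives $-288/289\ge-\omega/(1+\omega)-o(1)$, so $a=o(1)$. Since $a_i^2\le a_i$, we get $\mathbb E\|p_i-u(0)\|^2=o(1)$.

Let $\Gamma_0:=D^2+u(0)u(0)^\top$. Then $\Gamma_0\succeq I/144$ and $\Gamma_0q^\circ=u(0)$. Inequality (11) becomes

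$$
B_0+o(1)\ \ge\ B\ \ge\ B_0+\mathbb E\,(q_i-q^\circ)^\top\Gamma_0(q_i-q^\circ)-o(1).
$$

This proves the claim about the $q_i$. It also gives $B=B_0+o(1)$, and then $A=o(\eta^2)$ by (9). ∎

From now on we work with the rescaled point. Rescaling changes the residual by at most a constant factor, and it does not affect whether $\bar p_T=\bar p_0$. By Proposition C.1,

$$
\Gamma:=U^\top U+G_p=\Gamma_0+o(1),\qquad G_q=q^\circ q^{\circ\top}+o(1),\qquad \bar p_0[1]=o(1). \tag{12}
$$

Row $r+i$ of $\nabla_Wf^\circ$ is $n^{-1/2}\big(V^\top\xi_i+\eta^2(G_qp_i-z_i)\big)$. Row $r+i$ of $\nabla_Hf^\circ$ is $\eta n^{-1/2}(\Gamma q_i-y_i)$. By the residual hypothesis, there are multipliers $\alpha_i,\beta_i\ge0$ with $\langle\alpha_i,p_i\rangle=\langle\beta_i,q_i\rangle=0$, and errors $\epsilon_i,\epsilon_i'$, such that

$$
V^\top\xi_i+\eta^2(G_qp_i-z_i)=\alpha_i+\epsilon_i, \tag{13}
$$

$$
\Gamma q_i-y_i=\beta_i+\epsilon_i', \tag{14}
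$$

and $\mathbb E\|\epsilon_i\|^2+\eta^2\,\mathbb E\|\epsilon'_i\|^2\le C\eta^{10}/T$. Each part has relative mass at least $\rho=\eta/T$. So for every $t$,

$$
\mathbb E_t\|\epsilon_i\|=O(\eta^4),\qquad\mathbb E_t\|\epsilon_i'\|=O(\eta^3). \tag{15}
$$

Call an index $i$ *good* if it is not split, $\|\epsilon_i\|\le\eta^3$ and $\|\epsilon_i'\|\le\eta^2$. By (15) and $kT^2=\eta\rho n$, the other indices have relative weight $O(\eta)$ in every part.

**Proposition C.2** (Boundedness in every part). *For all $i$,*

$$
\|y_i\|+\|z_i\|=O(1),\qquad\|p_i\|\le C(1+\|\epsilon_i\|),\qquad\|q_i\|\le C(1+\|\epsilon'_i\|).
$$

*Consequently, the indices that are not good contribute $o(1)$ to each $\bar p_t$ and $\bar q_t$.*

*Proof.* Take the inner product of (13) with $p_i$, and of (14) with $q_i$. Using (10), we obtain

$$
\|p_i\|\le C(1+\eta^2\|z_i\|+\|\epsilon_i\|),\qquad\|q_i\|\le C(\|y_i\|+\|\epsilon_i'\|).
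$$

Let $P_*:=\max_t\|\bar p_t\|$ and $Q_*:=\max_t\|\bar q_t\|$. The rows of $KP$ and $KQ$ are convex combinations of part averages, so $\|y_i\|\le P_*+C$ and $\|z_i\|\le Q_*$. Averaging over each part gives $P_*\le C(1+\eta^2Q_*)$ and $Q_*\le C(1+P_*)$. For small $\eta$, both are $O(1)$. The last claim follows from (15). ∎

**Proposition C.3** (Local response). *For every good index $i$, the following hold.*

**(i)** *$q_i[1]\ge36\,y_i[1]-o(1)$.*

**(ii)** *If $z_i[1]\ge3$, then $p_i[1]\ge1-o(1)$.*

*Proof.* For good $i$, equations (12) and (14) and Proposition C.2 give

$$
\Gamma_0q_i=y_i+\beta_i+o(1). \tag{16}
$$

The first coordinate of the left side is $q_i[1]/36$. This proves (i).

For (ii), let $p^*\ge0$ be six times the sum of the first two rows of $U$. Then $p^*=u(1)+o(1)$. The first two rows of $DS$ sum to $b^\top/6$, so $\xi^*:=Vp^*-b$ satisfies $\|\xi^*\|^2\le CA=o(\eta^2)$.

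Take the inner product of (13) with $p^*-p_i$. We have $\langle\alpha_i,p^*-p_i\rangle\ge0$ and $\langle\xi_i,\xi^*-\xi_i\rangle\le\frac12\|\xi^*\|^2-\frac12\|\xi_i\|^2$. So for every good $i$,

$$
\tfrac12\|\xi_i\|^2+\eta^2\langle z_i-G_qp_i,\ p^*-p_i\rangle\le\tfrac12\|\xi^*\|^2+O(\eta^3)=o(\eta^2). \tag{17}
$$

The inner product is $O(1)$, so $\xi_i=O(\eta)$. By Lemma D.3, $p_i=u(a_i)+o(1)$ for some $a_i\in[0,1]$.

By Proposition C.2, it follows that $\bar p_t[j]\le1+o(1)$ for $j=3,4$ and all $t$. Since $U=D+o(1)$, we get $y_i[j]\le1+o(1)$ for $j=3,4$ and all $i$.

Let $i$ be good, and suppose $q_i[j]>0$ for some $j\in\{3,4\}$. Then $\beta_i[j]=0$, and (16) gives

$$
q_i[3]+q_i[4]\le(\Gamma_0q_i)[j]\le1+o(1).
$$

The same bound on $q_i[3]+q_i[4]$ is trivial if both coordinates vanish. Averaging over each part, we conclude that $z_i[3]+z_i[4]\le1+o(1)$ for all $i$.

Let $v:=u(1)-u(0)=(1,1,-1,-1,0,\dots,0)^\top$. For good $i$, (12) gives

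$$
\langle G_qp_i,v\rangle=\langle q^\circ,p_i\rangle\langle q^\circ,v\rangle+o(1)\le o(1).
$$

So $z_i[1]\ge3$ implies $\langle z_i-G_qp_i,v\rangle\ge2-o(1)$. On the other hand, $p^*-p_i=(1-a_i)v+o(1)$, so (17) gives

$$
(1-a_i)\langle z_i-G_qp_i,v\rangle\le o(1).
$$

Therefore $a_i=1-o(1)$, which proves (ii). ∎

**Proof of Proposition 6.2.** All $o(1)$ terms above are uniform. By Proposition C.3, we can therefore fix $\eta=\eta(r)$ so small that $\bar p_0[1]\le0.1$, $2U_{11}\ge0.3$, and the following two implications hold for every $1\le t\le T$.

- If $y_i[1]\ge0.3$ for all good $i$ in part $t$, then $\bar q_t[1]\ge9$.
- If $z_i[1]\ge3$ for all good $i$ in part $t$, then $\bar p_t[1]\ge0.9$.

The hypothesis of the first implication holds for $t=1$, since there $y_i[1]\ge2U_{11}$. Suppose it holds for some $t$. Every good $i$ in part $t$ then has

$$
z_i[1]\ge R_{tt}\,\bar q_t[1]\ge3,
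$$

so $\bar p_t[1]\ge0.9$. If $t<T$, every good $i$ in part $t+1$ then has

$$
y_i[1]\ge R_{t+1,t}\,\bar p_t[1]\ge0.3 .
$$

By induction, $\bar p_T[1]\ge0.9>\bar p_0[1]$. ∎

## D. Auxiliary lemmas

**Lemma D.1** (Removing the norm constraints). *Under Assumption 3.1, if $\theta\in\Omega$ and $s_\Omega(f;\theta)\le1$, then $s_\Theta(f;\theta)\le3\,s_\Omega(f;\theta)$.*

*Proof.* The normal cone of $\Omega$ is the sum of the normal cones of the orthant and of the balls. So the vector attaining $s_\Omega(f;\theta)$ has blocks

$$
x_a=\nabla_{w_a}f+\lambda_aw_a-\nu_a,\qquad x'_a=\nabla_{h_a}f+\lambda'_ah_a-\nu'_a .
$$

Here $\nu_a,\nu_a'\ge0$ are orthogonal to $w_a,h_a$ respectively, and $\lambda_a,\lambda_a'\ge0$ vanish unless the corresponding column has norm $2$. Let $\gamma_a:=\langle WH^\top-X,w_ah_a^\top\rangle$. Then

$$
\gamma_a+\lambda_a\|w_a\|^2=\langle x_a,w_a\rangle,\qquad\gamma_a+\lambda'_a\|h_a\|^2=\langle x'_a,h_a\rangle .
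$$

If both columns had norm $2$, then $\gamma_a\ge16-4$, contradicting $\langle x_a,w_a\rangle\le2$. So at most one of $\lambda_a,\lambda_a'$ is nonzero. Subtracting the two identities gives

$$
\|\lambda_aw_a\|+\|\lambda'_ah_a\|\le\|x_a\|+\|x'_a\| .
$$

Deleting these terms from the blocks increases the norm by at most $\sqrt2\,s_\Omega(f;\theta)$. ∎

**Lemma D.2** (Two exact factorizations). *Up to order, $DS$ has exactly two decompositions into $r$ nonnegative matrices of rank at most one: the decomposition into its rows and the decomposition into its columns.*

*Proof.* The support of each term is a combinatorial rectangle inside the support of $S$. Each entry of $I_{r-4}$ needs its own term. This leaves four terms for the eight nonzero entries of the $4\times4$ block.

In that block, every row and every column has two nonzero entries, and two rows share at most one column. So a rectangle has at most two entries, and the four terms split the eight entries into pairs that lie in a common row or column. This adjacency relation on the eight entries is a single cycle of length eight. Its two perfect matchings are the rows and the columns. ∎

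**Lemma D.3** (Distance to the segment). *For every $p\in\mathbb R_+^r$ there is $a\in[0,1]$ with $\|p-u(a)\|\le5\|S^\top p-b\|$.*

*Proof.* We have

$$
S^\top p=\big(p[1]+p[3],\ p[2]+p[4],\ p[1]+p[4],\ p[2]+p[3],\ p[5],\dots,p[r]\big)^\top .
$$

Let $\gamma:=\|S^\top p-b\|$ and $a:=\min(p[1],1)$. Since $p[3]\ge0$, we have $|p[1]-a|\le\gamma$. Then $p[3]$ and $p[4]$ are within $2\gamma$ of $1-a$, and $p[2]$ is within $3\gamma$ of $a$. The remaining coordinates have total norm at most $\gamma$. ∎

**Lemma D.4** (Entrywise covariance estimation). *There is an absolute constant $c>0$ such that the following holds. If $\widehat\Sigma$ is the empirical second-moment matrix of $J$ independent samples from $N(0,\Sigma)$, then for all $i,j$ and $0<\gamma\le1$,*

$$
\Pr\Big(|\widehat\Sigma_{ij}-\Sigma_{ij}|>\gamma\sqrt{\Sigma_{ii}\Sigma_{jj}}\Big)\le2e^{-cJ\gamma^2}.
$$

*Proof.* The product of coordinates $i$ and $j$ of one sample has mean $\Sigma_{ij}$ and sub-exponential norm $O(\sqrt{\Sigma_{ii}\Sigma_{jj}})$. The claim is Bernstein's inequality (Vershynin, 2018, Sections 2.7–2.8). ∎
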